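# The Energy Price of Charge-Balanced Inputs in Discrete-Time Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Charge balance requires a control input to sum to zero over each block of $h$ steps. We ask by what factor, at worst, this raises the minimum energy of a state transfer. Consider a real controllable system of order $n$ with eigenvalues $\lambda_j\ne1$, and let $\tau=\sum_j\max\{1,|1+\lambda_j|/|1-\lambda_j|\}$. We prove that for $h>\tau$ the factor is at most $h/(h-\tau)$, for every input matrix and every horizon. The bound is sharp. For single-input systems with spectrum in $[0,1)$, the reciprocal of the factor equals $\max\{0,1-\tau/h\}$, up to an error that is small, uniformly in $n$, when $h$ is large compared with each term of $\tau$. For stable systems and short blocks, repetition matters. Non-repetitive blocks with $h\ge2n$ cost a factor of at most $81n(1+\tau/h)^2$ over an infinite horizon, while repetitive blocks can cost a factor exponential in $n$ on the same system.

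## 1. Introduction

An implanted stimulator must recover the charge it injects within each stimulation cycle. It also runs on a battery. Short cycles are preferred for safety, but they leave the input little time to act before it has to be cancelled. Choosing a cycle length therefore requires knowing how much energy the constraint costs.

Qin, Liu and van Gerven (2025) modeled this setting by a linear system whose input sums to zero on consecutive blocks of length $h$. In their model, we study the *price of charge balance*: the largest ratio between the minimum energies of a state transfer with and without the constraint. How long must a block be for the price to be moderate, and what happens when it is shorter?

**Related work.** Qin et al. (2025) gave sufficient conditions for controllability and formulas for the minimum-energy inputs. Ruan et al. (2026) characterized stabilizability, characterized controllability when $h$ exceeds the index of the zero eigenvalue, and designed optimal feedback. These results decide feasibility and compute optimal inputs for a given system. To our knowledge, the price has not been bounded before. Dasanayake and Li (2015) designed minimum-power charge-balanced inputs for neuron oscillators. Without constraints, the Gramian can have exponentially small eigenvalues (Pasqualetti et al., 2014; Olshevsky, 2016), so a norm bound on the difference of two Gramians says little about the price.

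We use several classical tools: Christoffel functions (Grenander and Szegő, 1958), zero counting in Chebyshev systems (Karlin and Studden, 1966), and model spaces (Garcia et al., 2016). The waveform in Theorem 6 is an input shaper in the spirit of Singer and Seering (1990). Classical asymptotics of Christoffel functions imply that the price of a *fixed* system tends to one as $h\to\infty$. Our bounds hold at finite $h$ and uniformly over systems. The closest finite-interval inequalities we know bound point values of exponential sums (Borwein and Erdélyi, 2000; Erdélyi, 2016). Our key inequality, Lemma 5, bounds their mean.

**Contribution.** For real controllable systems with no eigenvalue at $1$, we prove the following.

1. For $h>\tau$, the price is at most $h/(h-\tau)$, and this is sharp (Theorem 6). Neither stability nor separation of the eigenvalues is assumed.
2. For stable single-input systems, the infinite-horizon price is governed by a single trace, up to an error in its reciprocal that does not depend on the dimension (Theorem 8). For spectra in $[0,1)$, this locates a threshold at $h=\tau$ for every horizon.
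3. For stable systems and $h\ge2n$, the infinite-horizon price is polynomially bounded, with optimal worst-case order (Theorem 11 and Example 12).
4. For stable systems and short repetitive blocks, the price obeys an exponential lower bound (Theorem 15).

## 2. Problem Formulation

Consider the system
$$x_{k+1}=Ax_k+Bu_k,\qquad A\in\mathbb R^{n\times n},\quad B\in\mathbb R^{n\times m}.\tag{1}$$
Fix $h\ge2$, stack $u_{ph},\dots,u_{ph+h-1}$ into $U_p$, and put $R=\mathbf 1_h^\top\otimes I_m$. The input is *charge-balanced* if $RU_p=0$ for all $p$. Its energy is $\sum_p\|U_p\|^2$. The next assumption is necessary for controllability by such inputs (Qin et al., 2025), and we make it throughout.

**Assumption 1.** The pair $(A,B)$ is controllable and $1\notin\sigma(A)$.

**Definition 2.** The *price* $\Pi_{h,b}$ is the smallest $c$ with the following property: every transfer that an unconstrained input performs in $bh$ steps with energy $J$ can be performed in $bh$ steps by a charge-balanced input with energy at most $cJ$. If there is no such $c$, then $\Pi_{h,b}=\infty$.

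Let $\chi(z)=\prod_{j=1}^n(z-\lambda_j)$ be the characteristic polynomial of $A$, and let $t_j=(1+\lambda_j)/(1-\lambda_j)$. Define
$$\tau=\sum_j\max\{1,|t_j|\},\qquad T=\max\{1,|t_1|,\dots,|t_n|\},\qquad \tau_0=\sum_jt_j=\operatorname{tr}\big[(I+A)(I-A)^{-1}\big].$$
For a slow real mode, $t_j$ is about twice the time constant.

We call $A$ *stable* if all $|\lambda_j|<1$. In that case $\operatorname{Re}t_j=(1-|\lambda_j|^2)/|1-\lambda_j|^2>0$, and $\tau_0$ is the zero-frequency group delay of the all-pass filter with poles $\lambda_j$. If $\sigma(A)\subset[0,1)$, then $\tau_0=\tau$.

Our objective is to bound the price in terms of these numbers. Section 3 allows the blocks $U_p$ to differ. Section 4 requires them to be equal.

## 3. Non-repetitive blocks

We first express the price as an angle. Let $S=[A^{h-1}B\ \cdots\ AB\ \ B]$, and let the columns of $Q$ be an orthonormal basis of $\operatorname{Ker}R$. The unconstrained and charge-balanced Gramians are
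$$W_{bh}=\sum_{k<bh}A^kBB^\top(A^\top)^k,\qquad G_{h,b}=\sum_{p<b}A^{ph}SQQ^\top S^\top(A^\top)^{ph}.$$
The displacements $x_{bh}-A^{bh}x_0$ attainable with energy at most one form ellipsoids with support functions $(\xi^\top W_{bh}\xi)^{1/2}$ and $(\xi^\top G_{h,b}\xi)^{1/2}$. Hence $\Pi_{h,b}$ is the smallest $c$ such that $W_{bh}\preceq c\,G_{h,b}$. For stable $A$, both Gramians converge and $W_\infty\succ0$, so $\Pi_{h,\infty}:=\lim_{b\to\infty}\Pi_{h,b}$ exists in $[1,\infty]$.

For a sequence $f=(f_k)_{k\ge0}$, write $(Lf)_k=f_{k+1}$, $\|f\|_N^2=\sum_{k<N}|f_k|^2$ and $\|f\|^2=\sum_{k\ge0}|f_k|^2$. Let $P$ replace each term by the mean of its block. Thus $P$ is the orthogonal projection onto the *staircases*, the sequences that are constant on each block. Define the $L$-invariant spaces
$$\mathcal F=\{(B^\top(A^\top)^k\xi)_{k\ge0}:\xi\in\mathbb R^n\},\qquad V=\{\text{real scalar sequences } f:\chi(L)f=0\}.$$
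Both have dimension $n$, and $L$ acts on $\mathcal F$ as $A^\top$. Each coordinate of an element of $\mathcal F$ lies in $V$, and $\mathcal F=V$ when $m=1$.

Since $QQ^\top$ subtracts the block mean,
$$\frac1{\Pi_{h,b}}=\min_{f\in\mathcal F,\ \|f\|_{bh}\ne0}\frac{\|f-Pf\|_{bh}^2}{\|f\|_{bh}^2}.\tag{2}$$
For stable $A$, this also holds at $b=\infty$ with the norm $\|\cdot\|$. So $1/\Pi_{h,b}$ is the squared sine of the smallest angle between $\mathcal F$ and the staircases. Applying (2) to shifts of $f$ and summing over consecutive windows gives
$$\Pi_{h,b}\le\Pi_{h,1},\qquad\text{and, for stable }A,\qquad\Pi_{h,\infty}\le\Pi_{h,b}.\tag{3}$$

The following facts are standard for model spaces. The triangularization argument is of the kind used by Davies and Simon (2006).

**Lemma 3.** *Let $A$ be stable, and let $K=(I-L)^{-1}$ on $\mathcal F\subset\ell^2$. Then $M=K+K^*-I$ satisfies*
$$\langle Mf,f\rangle=\Big|\sum_kf_k\Big|^2,\qquad\operatorname{tr}M=\tau_0,$$
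*and $\|K\|\le\tau$. In particular, $\max_{0\ne f\in V}(\sum_kf_k)^2/\|f\|^2=\tau_0$.*

*Proof.* Let $y=Kf$, so that $f=y-Ly$ and $y_0=\sum_kf_k$. Then
$$2\langle y,f\rangle-\|f\|^2=\|y\|^2-\|Ly\|^2=|y_0|^2.$$
In a suitable complex orthonormal basis, $K$ is upper triangular with diagonal entries $1/(1-\lambda_j)=(1+t_j)/2$. Hence $M_{jj}=\operatorname{Re}t_j$, which gives the trace. Since $M\succeq0$, for $i<j$ we have $|K_{ij}|^2=|M_{ij}|^2\le|t_i||t_j|$. The Frobenius norm of $K$ is therefore at most $\tau$.

For the last claim, take a controllable single-input pair with characteristic polynomial $\chi$. Then $M$ has rank one, so its norm equals its trace. □

### 3.1 A universal bound

Define
$$\kappa_h=\min_{f\in V}\sum_{k<h}(1-f_k)^2=h-\max_{f\in V,\ \|f\|_h\ne0}\frac{(\sum_{k<h}f_k)^2}{\|f\|_h^2}.\tag{4}$$
This number depends only on $\chi$ and $h$. By (2), $\Pi_{h,1}=h/\kappa_h$ when $m=1$. We also need the weights
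$$w_j(\theta)=\frac{|e^{\mathrm i\theta}-\lambda_j|^2}{|1-\lambda_j|^2}=\Big|\cos\frac\theta2+\mathrm it_j\sin\frac\theta2\Big|^2=\cos^2\frac\theta2+|t_j|^2\sin^2\frac\theta2-\sin\theta\,\operatorname{Im}t_j.\tag{5}$$

**Lemma 4.** *Let $h>n$. Then $1/\kappa_h$ is the minimum of $\sum_kg_k^2$ over real polynomials $g(z)=\sum_{k<h}g_kz^k$ that are divisible by $\chi$ and satisfy $g(1)=1$. Equivalently,*
$$\frac1{\kappa_h}=\min\Big\{\frac1{2\pi}\int_{-\pi}^{\pi}|q(e^{\mathrm i\theta})|^2\prod_jw_j(\theta)\,d\theta:\ q\in\mathbb R[z],\ \deg q<h-n,\ q(1)=1\Big\}.\tag{6}$$

*Proof.* The restriction of $V$ to $\{0,\dots,h-1\}$ has dimension $n$. The coefficient vectors of the multiples of $\chi$ of degree less than $h$ are orthogonal to it and form a space of dimension $h-n$. They therefore form its orthogonal complement. The squared norm of the projection of $\mathbf 1_h$ onto this complement is $\kappa_h=\max_g g(1)^2/\sum_k g_k^2$. Writing $g=q\chi/\chi(1)$ and using Parseval's identity gives (6). □

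The key inequality is proved in two steps. For positive real modes, $h-\kappa_h$ increases to its limit. A general spectrum is then compared with a positive real one.

**Lemma 5.** *For every $h$, it holds that $\kappa_h\ge h-\tau$. Equivalently,*
$$\Big(\sum_{k<h}f_k\Big)^2\le\tau\sum_{k<h}f_k^2\qquad\text{for all }f\in V.\tag{7}$$

*Proof.* Since $\tau\ge n$, we may assume $h>n$.

*Step 1: distinct eigenvalues in $(0,1)$.* By Rolle's theorem, a nontrivial combination of $N$ distinct real exponentials has at most $N-1$ real zeros, counted with multiplicity.

Let $f_k=\sum_ja_j\lambda_j^k$ attain the minimum in (4), and set $r(s)=1-\sum_ja_j\lambda_j^s$ for real $s$. Then $r$ has at most $n$ real zeros, and
$$\sum_{k<h}r(k)\lambda_j^k=0,\qquad j=1,\dots,n.\tag{8}$$

We claim that $r$ changes sign $n$ times in $(0,h-1)$. Suppose it does so at only $d<n$ points. Choose a nontrivial combination $\psi$ of $\lambda_1^s,\dots,\lambda_{d+1}^s$ that vanishes at these points. These zeros of $\psi$ are simple and there are no others, so $r\psi$ has constant sign on $[0,h-1]$. By (8), $r(k)\psi(k)=0$ for $k=0,\dots,h-1$. Every zero of $\psi$ is a zero of $r$, so $r$ has $h>n$ zeros. This contradiction proves the claim.

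Let $s_*<h-1$ be the largest of these $n$ zeros. The derivative $r'$ is a nontrivial combination of $n$ exponentials. It has $n-1$ zeros to the left of $s_*$, and hence no others. So $r$ increases from $0$ to $1$ on $[s_*,\infty)$, and $0\le r(h)\le1$. Using the same $f$ for the block length $h+1$ gives
$$\kappa_{h+1}\le\kappa_h+r(h)^2\le\kappa_h+1.$$
Thus $h-\kappa_h$ is nondecreasing for $h>n$. Since $V$ is finite-dimensional, (4) and Lemma 3 show that its limit is $\tau_0=\tau$. Hence $h-\kappa_h\le\tau$.

*Step 2: the general case.* Choose distinct numbers $t_j'>\max\{1,|t_j|\}$, and put $\lambda_j'=(t_j'-1)/(t_j'+1)\in(0,1)$. Let $w_j'$ and $\kappa_h'$ be the quantities associated with these eigenvalues.

If $\lambda_j$ is real, then $w_j\le w_j'$ by (5). Because $A$ is real, the other eigenvalues come in pairs $\lambda_l=\bar\lambda_j$. For each pair,
$$w_jw_l=\Big(\cos^2\frac\theta2+|t_j|^2\sin^2\frac\theta2\Big)^2-(\sin\theta\,\operatorname{Im}t_j)^2\le w_j'w_l'.$$
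Therefore $\prod_j w_j\le\prod_j w_j'$ at every $\theta$. By (6) and Step 1,
$$\kappa_h\ge\kappa_h'\ge h-\sum_jt_j'.$$
Letting $t_j'\downarrow\max\{1,|t_j|\}$ completes the proof. □

We can now state the main result.

**Theorem 6 (Universal bound).** *Let $h>\tau$, and let $g$ be the minimizer in Lemma 4. For any input $u$, the input*
$$\tilde u_{ph+i}=u_{ph+i}-g_{h-1-i}\,RU_p,\qquad 0\le i<h,\tag{9}$$
*is charge-balanced, produces the same state at every block boundary, and satisfies $\|\tilde U_p\|^2\le\frac h{h-\tau}\|U_p\|^2$. Consequently, for every $b$,*
$$\Pi_{h,b}\le\frac h{h-\tau},\qquad\Big(1-\frac\tau h\Big)W_{bh}\preceq G_{h,b}\preceq W_{bh}.\tag{10}$$
*For $m=1$, the bound is sharp in two senses:*

*(i) If $A$ is nilpotent, then $\Pi_{h,b}=h/(h-\tau)$ for all $h>\tau=n$ and all $b$.*

*(ii) If $\sigma(A)\subset[0,1)$, then $h(1-1/\Pi_{h,b})\to\tau$ as $h\to\infty$, uniformly in $b$. So for none of these systems can $\tau$ be replaced by a smaller constant.*

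*Proof.* Since $g(1)=1$, we have $R\tilde U_p=0$. By the Cayley–Hamilton theorem, $g(A)=0$, and so
$$S\tilde U_p=SU_p-g(A)BRU_p=SU_p.$$

To bound the energy, consider one input channel on one block, written as $u=u^\circ+a\mathbf 1_h$ with $u^\circ\perp\mathbf 1_h$. Write the reversed coefficient vector of $g$ as $g^\circ+\mathbf 1_h/h$, where $g^\circ\perp\mathbf 1_h$. Then $\tilde u=u^\circ-ah\,g^\circ$, and the Cauchy–Schwarz inequality gives
$$\|\tilde u\|^2\le(1+h\|g^\circ\|^2)(\|u^\circ\|^2+ha^2)=h\|g\|^2\|u\|^2=\frac h{\kappa_h}\|u\|^2.$$
Summing over the channels and applying Lemma 5 proves the energy bound and (10).

For sharpness, let $m=1$ and $\sigma(A)\subset[0,1)$, and let $v\in V$ attain the maximum in Lemma 3. By (10), (3) and (2),
$$\tau\ge h\Big(1-\frac1{\Pi_{h,b}}\Big)\ge\frac{h\|Pv\|^2}{\|v\|^2}\ge\frac{(\sum_{k<h}v_k)^2}{\|v\|^2}.$$
The right side tends to $\tau_0=\tau$, which proves (ii). If $A$ is nilpotent, then $v_k=0$ for $k\ge n$, and the right side already equals $\tau$. This proves (i). □

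The waveform $g$ does not depend on $B$, the target, or the horizon. Hence (9) also converts any feedback law that computes $U_p$ from $x_{ph}$ into a charge-balanced law with the same boundary states. The bound carries over to continuous time.

**Corollary 7.** *Consider the real system $\dot x=A_cx+Bu$ with nonzero eigenvalues $s_1,\dots,s_n$, and let $\tau_c=2\sum_j|s_j|^{-1}$. Require $u$ to have zero integral over each cycle of duration $h_c>\tau_c$. Over any whole number of cycles, this multiplies the minimum $L^2$ energy of a transfer by at most $h_c/(h_c-\tau_c)$.*

*Proof.* Let $f(s)=B^\top e^{A_c^\top s}\xi$. Sample each coordinate with step $h_c/h$, and apply (7) with $\lambda_j=e^{s_jh_c/h}$. As $h\to\infty$, we have $\tau h_c/h\to\tau_c$, so
$$\Big|\int_0^{h_c}f\Big|^2\le\tau_c\int_0^{h_c}|f|^2.$$
Subtracting the mean of $f$ on a cycle thus leaves at least the fraction $1-\tau_c/h_c$ of its energy. Summing over cycles gives the Gramian inequality, as in (2). □

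### 3.2 The threshold

The next theorem treats blocks that are long compared with each individual $|t_j|$, though possibly short compared with their sum. Write $a_+=\max\{a,0\}$.

**Theorem 8.** *There is an absolute constant $C$ such that, for every stable single-input system and every $h\ge2$,*
$$\bigg|\frac1{\Pi_{h,\infty}}-\Big(1-\frac{\tau_0}h\Big)_+\bigg|\le C\Big(\frac Th\Big)^{2/3}.$$

*Proof.* All constants below are absolute, and $C$ may change from line to line. We may assume $T\le h$. Put $\Lambda=(hT^2)^{1/3}$, so that $\max\{T,h^{1/3}\}\le\Lambda\le h$ and $\Lambda/h=(T/h)^{2/3}$.

Identify $y\in\ell^2$ with $\sum_k y_kz^k$ in the Hardy space $H^2$, and set
$$\Theta(z)=\prod_j\frac{z-\lambda_j}{1-\lambda_jz}.$$
The spectrum is closed under conjugation, so $|\Theta|=1$ on the unit circle. By the definition of $V$, we have $V^\perp=\chi H^2=\Theta H^2$. Let $P_V$ be the orthogonal projection onto $V$, and $P_-$ the one onto negative powers of $z$. Then $\|P_Vy\|=\|P_-(\bar\Theta y)\|$. By (2) and the identity $\|PP_V\|=\|P_VP\|$,
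$$1-\frac1{\Pi_{h,\infty}}=\sup\big\{\|P_-(\bar\Theta y)\|^2:\ y\text{ a staircase},\ \|y\|=1\big\}.\tag{11}$$

*Case 1: $\tau_0\le h$.* We compare $\Theta$ with the pure delay $z^d$, where $d=\lfloor\tau_0\rfloor$. Write $\Theta(e^{\mathrm i\theta})=e^{\mathrm i\varphi(\theta)}$ with $\varphi(0)=0$. Then
$$\varphi'(\theta)=\sum_j\frac{1-|\lambda_j|^2}{|e^{\mathrm i\theta}-\lambda_j|^2}=\sum_j\frac{\operatorname{Re}t_j}{w_j(\theta)}.$$
For $T|\theta|\le1/2$, equation (5) gives $1/w_j=1+\sin\theta\,\operatorname{Im}t_j+O(T^2\theta^2)$. The terms with $\operatorname{Im}t_j$ cancel in conjugate pairs. Since all $\operatorname{Re}t_j>0$, integration yields
$$|\varphi(\theta)-\tau_0\theta|\le C\tau_0T^2|\theta|^3\le C\Lambda^3|\theta|^3.$$
For $T|\theta|>1/2$, we have $\Lambda|\theta|>1/2$. Hence, on all of $[-\pi,\pi]$,
$$\delta(\theta):=|\Theta(e^{\mathrm i\theta})-e^{\mathrm id\theta}|\le|\theta|+C\min\{1,\Lambda^2\theta^2\}.\tag{12}$$

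A unit staircase has the form $y=h^{-1/2}(1+z+\dots+z^{h-1})\,a(z^h)$ with $a\in H^2$ and $\|a\|=1$. Since $d\le h$,
$$P_-(z^{-d}y)=a_0h^{-1/2}(z^{-1}+\dots+z^{-d}),$$
which has squared norm $a_0^2d/h$. On the circle, both geometric sums are bounded in modulus by $\mu(\theta)=\min\{h,\pi/|\theta|\}$. Let $r=(\bar\Theta-z^{-d})y$. Using $|a_0|\le1$ and $\delta^2\le2\delta$, we get
$$\begin{aligned}\Big|\|P_-(\bar\Theta y)\|^2-\frac{a_0^2d}h\Big|&\le2|\langle P_-(z^{-d}y),r\rangle|+\|r\|^2\\&\le\frac1{\pi h}\int_{-\pi}^\pi\mu^2\delta\,\big(|a(e^{\mathrm ih\theta})|+|a(e^{\mathrm ih\theta})|^2\big)\,d\theta.\end{aligned}\tag{13}$$

By (12), $\mu^2\delta\le C\Phi(|\theta|)$, where
$$\Phi(s)=\min\{h,s^{-1}\}+\min\{\Lambda^2,s^{-2}\}$$
is nonincreasing. On any interval of length $2\pi/h$, both $|a(e^{\mathrm ih\theta})|$ and its square have mean at most one. Splitting at the multiples of $2\pi/h$, the integral in (13) is at most
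$$\frac Ch\sum_{0\le j<h/2}\Phi\Big(\frac{2\pi j}h\Big)\le C\Big(\frac{\Phi(0)}h+\int_0^\pi\Phi\Big)\le C\Big(1+\frac{\Lambda^2}h+\log h+\Lambda\Big)\le C\Lambda.$$
The largest value of $a_0^2$ is one, and $|d-\tau_0|\le1\le\Lambda$. So (11) equals $\tau_0/h+O(\Lambda/h)$, as required.

*Case 2: $\tau_0>h$.* Delete real eigenvalues or conjugate pairs, one at a time, until the remaining $t_j$ have sum $\tau_0'\le h$. Then $\tau_0'>h-2T$. The remaining eigenvalues define a subspace of $V$, to which the estimate of Case 1 applies. Hence (11) is at least $1-2T/h-C\Lambda/h$. It is at most one, and $T\le\Lambda$. □

Combining Theorem 8 with (3) and (10) gives a statement for every horizon.

**Corollary 9.** *If $m=1$ and $\sigma(A)\subset[0,1)$, then for all $h\ge2$ and $1\le b\le\infty$,*
$$\Big(1-\frac\tau h\Big)_+\le\frac1{\Pi_{h,b}}\le\Big(1-\frac\tau h\Big)_++C\Big(\frac Th\Big)^{2/3}.$$

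For these systems, a block much longer than the slowest time constant can still be expensive. The relevant scale is the *sum* of the time constants.

### 3.3 Short blocks

Below the threshold, Theorem 8 gives no upper bound on the price. We obtain one from a sampling inequality. It is a discrete form of the window-averaging argument of Borwein and Erdélyi (2000); see also Ostrovskii (2024).

**Lemma 10.** *Let $A$ be stable, $y\in\mathcal F$, $1\le N\le h$ and $k_0\ge N-1$. Then*
$$\sum_{p\ge0}|y_{k_0+ph}|^2\le\frac nN\|y\|^2.$$

*Proof.* It suffices to treat one coordinate $y\in V$. Let $\pi_0,\dots,\pi_{N-1}$ be the diagonal entries of the orthogonal projection of $\mathbb R^N$ onto the restriction of $V$. Their sum is at most $n$.

For $k\ge N-1$ and $0\le i<N$, shift invariance gives $|y_k|\le\sqrt{\pi_i}\,\|L^{k-i}y\|_N$. Summing over $i$ and applying the Cauchy–Schwarz inequality,
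$$N^2y_k^2\le n\sum_{i<N}\|L^{k-i}y\|_N^2.$$
Now sum over $k=k_0+ph$. The exponents $k-i$ are all distinct, and $\sum_{j\ge0}\|L^jy\|_N^2\le N\|y\|^2$. □

**Theorem 11.** *Let $A$ be stable and $h\ge2n$. Then*
$$\Big(\frac{\tau_0}{mh}\Big)^2\le\Pi_{h,\infty}\le81\,n\Big(1+\frac\tau h\Big)^2.$$
*The lower bound holds for every $h\ge2$.*

*Proof.* We start with the lower bound. The operator $M$ of Lemma 3 has rank at most $m$ and trace $\tau_0$. So some unit vector $y\in\mathcal F$ satisfies $2\langle Ky,y\rangle\ge\tau_0/m$. Then $f=Ky$ has $\|f\|\ge\tau_0/(2m)$ and $\|(I-L)f\|=1$.

The Laplacian of the path on $h$ vertices has spectral gap $4\sin^2(\pi/(2h))\ge4/h^2$. Applying this on each block gives $\|f-Pf\|\le h/2$. The lower bound now follows from (2).

For the upper bound, let $f\in\mathcal F$ have block means $c_p$, and put
$$r=f-Pf,\qquad\Delta=\sum_p|c_p-c_{p+1}|^2.$$
Note that
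$$\|(I-L^j)Pf\|^2=j\Delta,\qquad0\le j\le h.\tag{14}$$

We first bound $\Delta$ in terms of $r$. Let $\ell=\lfloor(h+1)/(2n+1)\rfloor$. Since $h\ge2n$, we have $\ell\ge1$, and therefore $\ell\ge h/(6n)$. Also, $N=h-\ell+1$ satisfies $N\ge2n\ell$. Let $X$ consist of the last $\ell$ indices of each block, and let $\|\cdot\|_X$ denote the norm restricted to $X$.

Set $y=(I-L^\ell)f\in\mathcal F$ and $r'=(I-L^\ell)r$. Applying Lemma 10 to each of the $\ell$ progressions in $X$ gives $\|y\|_X^2\le\frac12\|y\|^2$, that is, $\|y\|_X\le\|y\|_{X^c}$. The difference $y-r'=(I-L^\ell)Pf$ vanishes outside $X$. Hence
$$\sqrt{\ell\Delta}\le\|y\|_X+\|r'\|_X\le\|r'\|_{X^c}+\|r'\|_X\le\sqrt2\,\|r'\|\le\sqrt8\,\|r\|.$$
Thus $h\Delta\le48n\|r\|^2$. By (14), for $0\le j\le h$,
$$\|(I-L^j)f\|\le\sqrt{h\Delta}+2\|r\|\le9\sqrt n\,\|r\|.$$

Finally, $K(I-L^h)=\sum_{j<h}L^j$, so
$$f=\frac1h\sum_{j<h}(I-L^j)f+\frac1hK(I-L^h)f.$$
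Since $\|K\|\le\tau$, we obtain $\|f\|\le9\sqrt n\,(1+\tau/h)\|r\|$. The upper bound follows from (2). □

The next example shows that both the factor $n$ and the exponent $2$ are needed.

**Example 12.** Fix $m=1$, $n=2\nu+1$ and $h\ge2n$, and put $\omega=e^{2\pi\mathrm i/h}$. Let $A$ have the eigenvalues $\rho\omega^j$, $|j|\le\nu$, and let $\rho\uparrow1$. Then $\tau\sim2/(1-\rho)$.

The staircase $y_k=\rho^{h\lfloor k/h\rfloor}$ has the expansion
$$y_k=\sum_{-h/2<j\le h/2}a_j(\rho\omega^j)^k,\qquad a_j=\frac{1-\rho^{-h}}{h(1-\rho^{-1}\omega^{-j})}.$$
Here $a_0\to1$, while for $j\ne0$,
$$|a_j|\sim\frac{1-\rho}{|1-\omega^j|}\le\frac{(1-\rho)h}{4|j|}.$$
The Gram matrix of the sequences $\sqrt{1-\rho^2}\,(\rho\omega^j)^k$ tends to the identity. Let $f\in V$ consist of the terms with $|j|\le\nu$. Since $\|f-Pf\|\le\|f-y\|$ and $\sum_{j>\nu}j^{-2}\le2/n$,
$$\frac1{\Pi_{h,\infty}}\le\frac{\|f-y\|^2}{\|f\|^2}\le(1+o(1))\frac{(1-\rho)^2h^2}{4n}.$$
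Hence $\Pi_{h,\infty}\ge(1-o(1))\,n(1+\tau/h)^2$, which matches Theorem 11 up to the constant. △

## 4. Repetitive blocks

Open-loop stimulators repeat one block, so that $U_0=\dots=U_{b-1}=U$. The energy is then $b\|U\|^2$, and
$$x_{bh}=A^{bh}x_0+H_bSU,\qquad H_b=\sum_{p<b}A^{ph}.$$
To isolate the cost of charge balance, we impose repetition on both inputs being compared.

**Definition 13.** The *repetitive price* $\Pi^{\rm rep}_{h,b}$ is defined as in Definition 2, with both inputs required to consist of identical blocks.

**Lemma 14.** *It holds that $\Pi^{\rm rep}_{h,b}\le\Pi_{h,1}$, with equality if $A$ is stable.*

*Proof.* Two blocks with the same value of $SU$ give the same terminal state, which proves the inequality. If $A$ is stable, then $H_b=(I-A^{bh})(I-A^h)^{-1}$ is invertible, so the displacement determines $SU$. □

Thus the bound $h/(h-\tau)$ and Corollary 9 also hold for the repetitive price. The polynomial bound of Theorem 11 does not.

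**Theorem 15.** *Let $A$ be stable. For all $h\ge2$, $b\ge1$ and $\gamma>0$,*
$$\Pi^{\rm rep}_{h,b}\ge\frac{h\gamma}{(1+\gamma)^h}\prod_{j=1}^n\bigg(\frac{|1+\gamma/(1-\lambda_j)|^2}{1+\gamma}\bigg)^{1/m}.\tag{15}$$
*In particular:*

*(i) If $\varepsilon=1-mh/\tau_0>0$, then*
$$\Pi^{\rm rep}_{h,b}\ge\frac{\varepsilon h}T\exp\Big(\frac{\varepsilon^2\tau_0}{2mT}\Big).$$

*(ii) For every $h\ge2$,*
$$\Pi^{\rm rep}_{h,b}\ge\frac1e\prod_{j=1}^n\Big(1+\frac{|t_j|^2}{6h^2}\Big)^{1/m}.$$

*Proof.* The smallest angle between two subspaces is symmetric in the subspaces. So Lemma 14 and (2) give
$$\frac h{\Pi^{\rm rep}_{h,b}}=\min_{\alpha\in\mathbb R^m,\,|\alpha|=1}\ \min_{f\in\mathcal F}\ \sum_{k<h}|\alpha-f_k|^2.\tag{16}$$
We compare this with a discounted problem. Let $q=1/(1+\gamma)$, and define
$$W=\sum_{k\ge0}q^kA^kBB^\top(A^\top)^k\succ0,\qquad Y=(I-qA)^{-1}B,\qquad Z=I_m-(1-q)Y^\top W^{-1}Y.$$
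Minimizing a quadratic function of $\xi$ gives
$$\min_{f\in\mathcal F}\sum_{k\ge0}q^k|\alpha-f_k|^2=\frac{\alpha^\top Z\alpha}{1-q}.$$
In particular, $Z\succeq0$. Since $q^k\ge q^{h-1}$ for $k<h$, the quantity (16) is at most
$$\frac{q^{1-h}}{1-q}\,\lambda_{\min}(Z)\le\frac{(1+\gamma)^h}\gamma(\det Z)^{1/m}.$$

From $BB^\top=W-qAWA^\top$ we obtain
$$(I-qA)W(I-qA)^\top-(1-q)BB^\top=q(I-A)W(I-A)^\top.$$
Sylvester's determinant identity now gives
$$\det Z=\frac{\det(W-(1-q)YY^\top)}{\det W}=\frac{q^n\det(I-A)^2}{\det(I-qA)^2}=\prod_j\frac{1+\gamma}{|1+\gamma/(1-\lambda_j)|^2}.$$
This proves (15).

For the two consequences, expand
$$\Big|1+\frac\gamma{1-\lambda_j}\Big|^2=1+\gamma+\gamma\operatorname{Re}t_j+\frac{\gamma^2}4|1+t_j|^2.\tag{17}$$
Since $|1+t_j|^2\ge4\operatorname{Re}t_j$, this is at least $(1+\gamma)(1+\gamma\operatorname{Re}t_j)$. We have $s-s^2/2\le\log(1+s)\le s$ for $s\ge0$, and $\sum_j(\operatorname{Re}t_j)^2\le T\tau_0$. So (15) yields
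$$\Pi^{\rm rep}_{h,b}\ge h\gamma\exp\Big[\frac{\tau_0}m\Big(\varepsilon\gamma-\frac{T\gamma^2}2\Big)\Big].$$
Taking $\gamma=\varepsilon/T$ proves (i).

Since $\operatorname{Re}t_j>0$, the expression (17) is also at least $1+\gamma+\gamma^2|t_j|^2/4$. Take $\gamma=1/h$. Then (ii) follows from $(1+1/h)^h\le e$ and $4h(h+1)\le6h^2$. □

For stable single-input systems with slow modes and $h\ge2n$, the two protocols differ sharply. Up to a factor of order $n$, the non-repetitive infinite-horizon price is at most the square of the *sum* of the ratios $|t_j|/h$. Up to a constant per mode, the repetitive price is at least the square of their *product*.

**Example 16.** Consider a chain of $n$ identical nodes driven from one end. Thus $A$ is a Jordan block with eigenvalue $0.9$ and $m=1$. Here $T=19$ and $\tau=\tau_0=19n$.

For $h=38n$, both prices are at most $2$ for every horizon. By Corollary 9, they tend to $2$ as $n\to\infty$.

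For $h=10n$, Theorem 8 shows that $\Pi_{h,\infty}\to\infty$, and Theorem 11 shows that $\Pi_{h,\infty}\le682\,n$. In contrast, (15) with $\gamma=0.1$ gives, for every $b$,
$$\Pi^{\rm rep}_{h,b}\ge n\,\big(4/1.1^{11}\big)^n\ge n\,(1.4)^n.$$
△

## 5. Conclusion

Charge balance multiplies the minimum control energy by at most $h/(h-\tau)$ once the block length exceeds the spectral sum $\tau$. One waveform, computed from the characteristic polynomial, achieves this bound. For single-input systems with spectrum in $[0,1)$ and $T\ll\tau$, the length $\tau$ is a true threshold. Below it, non-repetitive blocks with $h\ge2n$ keep the infinite-horizon price polynomial, while the repetitive price can be exponential.

Three questions remain. We have not found an analogue of Theorem 8 for several inputs, where the price depends on $B$. We have not shown that the exponent $2/3$ is optimal. For repetitive blocks and general stable systems, our bounds leave open the range $\tau_0/m\le h\le\tau$.
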